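# Committed Resilient Consensus With Polylogarithmic Communication per Link in Known Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus among $n$ agents, at most $F$ of them malicious, and require that the common value be fixed by the values broadcast at the initial time. The agents are synchronous, broadcast to their neighbors in an undirected graph, and know this graph. On every $(2F+1)$-connected graph, we give a deterministic protocol by which the regular agents obtain exactly the trimmed mean of the initial values. Under any attack, a regular agent of degree $d$ transmits $O(dF^3\log^3 n)$ packets of $O(F)$ numbers each. The malicious agents can shift the result by at most a fraction $F/(n-2F)$ of the initial range, which is optimal when $F$ divides $n$. On less connected graphs with $n\ge 2F+2$, they can shift it across the whole range under any deterministic protocol. For bounded degree and fixed $F$, we further show that any deterministic finite-horizon event-triggered protocol can be emulated under attack with polylogarithmic overhead in transmissions. The results rest on a new routing theorem, which provides $F+1$ disjoint paths with small link loads in $(2F+1)$-connected graphs.

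## I. Introduction

Networks of sensors and robots often have to combine local measurements into one value on which all agents can act. When some agents are compromised, the remaining ones should still agree, and the value they agree on should reflect their data. In wireless networks, they must also do so with few transmissions.

The standard tool for resilient consensus is the class of mean subsequence reduced (MSR) algorithms [1], [2], in which every agent discards the extreme values of its neighbors. Wang and Ishii [3] combined these algorithms with event-triggered communication; see also [4], [5]. Their work points to two limitations. First, its bound on the consensus error grows exponentially with the number of agents, unlike the bounds known without attacks. Second, the adversaries can keep steering the regular agents within the safety interval. The paper closes by asking for algorithms whose consensus value depends on the initial values alone and is free from adversarial influence.

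Some influence is unavoidable, since a malicious agent can report a false initial value and then behave correctly. What can be asked is that nothing it does afterwards matters. We call this *committed* consensus. It can be reached on $(2F+1)$-connected graphs by relaying along disjoint paths [6] or by the linear iterations of [7]. However, these methods, like the flooding algorithm of [8], deliver all $n$ initial values to every agent. On graphs of bounded degree, this means transmitting $\Omega(n)$ values per agent on average. Averaging with two-hop detection [9] avoids collecting all values, but it needs additional local structure in the graph or a secure way of sharing detections.

In this paper, we show that for fixed $F$, polylogarithmic communication per link suffices on every $(2F+1)$-connected graph. We assume that the network is synchronous and undirected and that the agents know its topology, as they do in [7]. MSR algorithms do not need this knowledge. Our results are as follows.

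1. Protocol 1 computes the trimmed mean of the initial values exactly. A regular agent of degree $d$ transmits $O(dF^3\log^3n)$ packets. On a sparse spanning subgraph, the total is $O(nF^4\log^3n)$ regardless of the degrees (Theorem 2).
2. Among deterministic protocols, the connectivity condition is necessary when $n\ge2F+2$, and the remaining influence is optimal up to rounding (Theorems 2 and 3).
3. If $n\ge3F+1$, agreement on a trimmed mean extends to Byzantine adversaries, at a cost polynomial in $F$, $\log n$, and the maximum degree $\Delta$ (Theorem 4).
4. Protocol 2 reproduces the attack-free run of any deterministic finite-horizon protocol in the presence of malicious agents. The bound on transmissions grows by a factor $O(\Delta^2F^3\log^3n)$, and the run is certified only at its end (Theorem 5).

The threshold $2F+1$ is familiar from [6], [7]. To our knowledge, the communication bounds at this threshold are new.

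The difficulty is that saving communication requires partial sums, and a single false partial sum spoils the result. Voting over $2F+1$ disjoint paths is no remedy, because these paths can place a load of order $n$ on some links (Section VI). We prove that $F+1$ disjoint paths can be routed with polylogarithmic loads. They suffice to detect an error, though not to correct it. Correction is then triggered by an alarm, and every alarm, true or false, leads to the identification of a malicious agent.

We briefly mention related work in computer science. Aggregation in known broadcast networks is studied in [10] for crash failures. Agreement without commitment needs less connectivity under local broadcast [11]. Our path systems are closest to the low-congestion cycle covers of [12], [13], which protect distributed algorithms against adversarial edges. The fault-tolerant covers in [13] have congestion $D^{O(F)}\log n$ for diameter $D$. They also control path lengths, which we do not.

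Several of our tools are borrowed. Lemma 2 is essentially the augmentation bound of [14], [15], and we include a proof for completeness. We also use region growing [16], routing by exponential weights [17], and the elimination of faulty participants followed by a restart [18]. The impossibility arguments follow the patterns of [1], [19].

Section II formulates the problem, and Section III proves the routing theorem. The two protocols are presented in Sections IV and V. Section VI gives examples, and Section VII concludes the paper.

## II. Committed resilient consensus problem

### A. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i\le\Delta$. We write $\log$ for the binary logarithm and $a_+=\max\{a,0\}$.

The graph is *$\kappa$-connected* if it has more than $\kappa$ nodes and stays connected after the removal of fewer than $\kappa$ nodes. A *$q$-bundle* between two nodes is a set of $q$ internally disjoint paths joining them; one of the paths may be a single edge. A *$q$-fan* from $v$ to a set $S\not\ni v$ consists of $q$ paths from $v$ to $S$ that share only $v$. Given a family of paths, the *load* of an edge is the number of paths containing it.

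The following facts are standard. The first is Menger's theorem, and the last is from [20].

**Lemma 1.** A $\kappa$-connected graph has the following properties.

1. Any two nodes are joined by a $\kappa$-bundle. If $v\notin S$ and $|S|\ge\kappa$, there is a $\kappa$-fan from $v$ to $S$.
2. Removing $j<\kappa$ nodes leaves a $(\kappa-j)$-connected graph.
3. A $\kappa$-connected spanning subgraph with at most $\kappa n$ edges can be found in polynomial time.

### B. Communication model

Node $i$ has a state $x_i(k)\in\mathbb R$ at time $k\in\mathbb Z_+$. At each time, it either stays silent or broadcasts one packet. All its neighbors receive this packet and know the sender. At time $0$, node $i$ broadcasts a value $\hat x_i(0)$. A packet that is malformed, or missing when one is required, is replaced by a fixed default.

Protocols are deterministic, and all nodes know $\mathcal G$ and $F$. In Section IV, a packet holds $O(\log n)$ bits and $O(F)$ numbers, which are initial values or sums of them. If the initial values are integers in $[0,2^b)$, sums can be taken modulo $n2^b$, and a packet has $O(Fb+\log n)$ bits. Our impossibility results allow packets of any size.

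### C. Adversary model and resilient consensus

We use the $F$-total malicious model of [2], [3], with $F\ge1$ and $n\ge2F+2$. An unknown set $\mathcal A$ of at most $F$ nodes is *malicious*. These nodes may know everything, cooperate, and broadcast arbitrarily, but all neighbors of a node receive the same packet. The *regular* nodes in $\mathcal R=\mathcal V\setminus\mathcal A$ follow the protocol and have $\hat x_i(0)=x_i(0)$.

**Definition 1** (*Resilient consensus*). A protocol reaches resilient consensus if every execution satisfies the following conditions.

1. Safety: The regular states stay in $[\min_{i\in\mathcal R}x_i(0),\max_{i\in\mathcal R}x_i(0)]$.
2. Consensus: The regular states converge to a common value $x^*$.

The consensus is *committed* if there is a function $g$ such that $x^*=g(\hat x(0))$ in every execution.

**Definition 2** (*Influence*). The influence of the adversaries on a protocol is the supremum of the difference in $x^*$ between two executions that have the same set $\mathcal A$ and the same regular initial values in $[0,1]$.

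Our choice of $g$ is the *trimmed mean*, that is, the average of the $n-2F$ entries left after the $F$ largest and the $F$ smallest are removed.

## III. Disjoint paths with small loads

This section constructs the paths used by the protocols. We first show that light fans and bundles exist for any nonnegative edge weights $w_e$. The weight $w(P)$ of a set of edges is the sum of their weights, and $W=w(\mathcal E)$.

**Lemma 2.** In a $\kappa$-connected graph, every set $T$ of $m>\kappa$ nodes contains a node $t$ with a $\kappa$-fan to $T\setminus\{t\}$ of weight at most $8\kappa W/m$.

*Proof.* Let $c_t$ be the least weight of such a fan from $t$. By duality for minimum-cost flows with unit node capacities,
$$c_t=\max\Big\{\kappa\lambda-\sum_vz_v\Big\}.$$
Here $z\ge0$, $z_t=0$, and every path $Q$ from $t$ to $T\setminus\{t\}$ must satisfy $w(Q)+\sum_{v\in Q}z_v\ge\lambda$. It suffices to impose this on paths that meet $T\setminus\{t\}$ only once.

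Take an optimal pair $(\lambda_t,z^t)$ with $\sum_vz^t_v$ minimal. Fewer than $\kappa$ nodes of $T$ have $z^t_v>0$, since otherwise $\lambda_t$ and $\kappa$ of these values could be lowered by the same amount. By Turán's theorem, there is thus a set $I\subseteq T$ with $|I|\ge m/(2\kappa-1)$ such that $z^t_u=0$ for all $t,u\in I$. If $|I|=1$, then $m<2\kappa$ and any fan meets the bound. Assume that $|I|\ge2$.

A *port* of a node $v$ is a pair $(v,e)$ with $e$ incident to $v$. For a function $\pi$ on ports, let $\operatorname{osc}_v\pi$ be its maximum minus its minimum over the ports of $v$. Let $\nabla_e\pi$ be the absolute difference of its values at the two ports of $e$.

Let $\delta_t(v)$ be the distance from $t$ to $v$, counting $w$ on edges and $z^t$ on nodes other than $v$. For $e=vu$, set
$$\pi_t(v,e)=\big(\lambda_t-\min\{\delta_t(v)+z^t_v,\ \delta_t(u)+z^t_u+w_e\}\big)_+ .$$
The minimum lies in $[\delta_t(v),\delta_t(v)+z^t_v]$. Hence $\operatorname{osc}_v\pi_t\le z^t_v$, and also $\nabla_e\pi_t\le w_e$. For $t\in I$, the function $\pi_t$ equals $\lambda_t$ on the ports of $t$ and vanishes on the ports of the other nodes of $I$. The same is then true of
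$$\rho_t=\Big(\pi_t-\max_{u\in I\setminus\{t\}}\pi_u\Big)_+ .$$
Following a $\kappa$-bundle from $t$ to another node of $I$, we get
$$\kappa\lambda_t\le\sum_v\operatorname{osc}_v\rho_t+\sum_e\nabla_e\rho_t. \tag{1}$$

We sum this over $t\in I$. At most one $\rho_t$ is positive at each port, and $\nabla_e\rho_t\le2w_e$. Thus $\sum_t\nabla_e\rho_t\le4w_e$.

Next, fix $v$, and let $l_t$ and $h_t$ be the minimum and maximum of $\pi_t$ on its ports. Let $a$ maximize $l_t$ over $I$, and let $b$ maximize $h_t$ over $I\setminus\{a\}$. On the ports of $v$, we have
$$0\le\rho_t\le(h_t-l_a)_+\le h_t-l_t\quad(t\ne a),\qquad (l_a-h_b)_+\le\rho_a\le h_a-l_b .$$
In particular,
$$\operatorname{osc}_v\rho_a+\operatorname{osc}_v\rho_b\le h_a-l_b-(l_a-h_b)_++(h_b-l_a)_+=(h_a-l_a)+(h_b-l_b).$$
Therefore $\sum_t\operatorname{osc}_v\rho_t\le\sum_tz^t_v$. Now (1) gives $\sum_{t\in I}c_t\le4W$, and the claim follows. ∎

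A fan may end at many different nodes, whereas all paths of a bundle must reach the same node. The next lemma identifies the obstruction to a light bundle.

Fix an integer $f\ge0$. A partition of an edge set $P$ into $P_1$ and $P_2$ is an *$(s,t)$-split* if $P_1$ contains all edges of $P$ at $s$, $P_2$ contains all those at $t$, and the number of nodes incident to both sets is at most
$$\max\big\{f,\ \min\{w(P_1),w(P_2)\}\big\}.$$

**Lemma 3.** Let $s$ and $t$ be distinct nonadjacent nodes of a graph with edge set $P$, and let all weights be at most $1$. If there is no $(s,t)$-split, then $s$ and $t$ are joined by an $(f+1)$-bundle of weight at most
$$4(f+1)\big(1+\ln\max\{1,w(P)/4\}\big). \tag{2}$$

*Proof.* Let $q=f+1$. Consider $\lambda>0$ and $z\ge0$ with $z_s=z_t=0$ such that $w(Q)+\sum_{v\in Q}z_v\ge\lambda$ for all paths $Q$ from $s$ to $t$. By flow duality and integrality, it suffices to bound $q\lambda-\sum_vz_v$ by (2). This also shows that a bundle exists.

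Let $\delta(v)$ be the distance from $s$ to $v$, counting $w$ on edges and $z$ on nodes other than $v$. For $0<r<\lambda$, partition the nodes into
$$U_r=\{v:\delta(v)+z_v<r\},\quad Z_r=\{v:\delta(v)<r\le\delta(v)+z_v\},\quad Y_r=\{v:\delta(v)\ge r\}.$$
Then $s\in U_r$ and $t\in Y_r$. Let $C_r$ be the set of edges between $U_r$ and $Y_r$, and put $c(r)=|Z_r|+|C_r|$.

A node $v$ belongs to $Z_r$ on an interval of length at most $z_v$. An edge $e$ belongs to $C_r$ on an interval of length at most $w_e$. Hence
$$a(r)=\int_0^r|C_\rho|\,d\rho\quad\text{satisfies}\quad A:=a(\lambda)\le w(P).$$

Let $P_1$ consist of the edges within $U_r\cup Z_r$ and the edges of $C_r$ not incident to $t$. Let $P_2=P\setminus P_1$. The edges at $s$ lie in $P_1$, and those at $t$ lie in $P_2$. At most $c(r)$ nodes are incident to both sets, since outside $Z_r$ each edge of $C_r$ accounts for at most one such node.

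We have $C_\rho\subseteq P_1\cup C_r$ for $\rho<r$ and $C_\rho\subseteq P_2\cup C_r$ for $\rho>r$. As the weights are at most $1$,
$$w(P_1)\ge a(r)-|C_r|,\qquad w(P_2)\ge A-a(r)-|C_r|.$$
The partition is not a split, so
$$c(r)\ge q,\qquad 2c(r)\ge\min\{a(r),A-a(r)\}.$$
Set $\psi(a)=2q/\max\{2q,\min\{a,A-a\}\}$. Then $\psi\le1$ and $\psi(a(r))c(r)\ge q$. Integrating over $r$ yields
$$q\lambda\le\sum_vz_v+\int_0^A\psi(a)\,da\le\sum_vz_v+4q\Big(1+\ln\max\Big\{1,\frac{A}{4q}\Big\}\Big),$$
which proves (2). ∎

We now use the gap between $f+1$ and $2f+1$. Apart from a term controlled by the weights, each split adds at most $2f$ to the total size of the boundaries, while each part needs a boundary of size $2f+1$. Thus only a few splits can occur.

**Lemma 4.** Consider a $(2f+1)$-connected graph with at most $n$ nodes, and let $\gamma=8(f+2)^2\log^2n$.

1. Among any $m\ge2$ nodes, two are joined by an $(f+1)$-bundle of weight at most $\gamma W/m$.
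2. Among any $m\ge1$ node-disjoint paths of positive length, one has its ends joined by such a bundle.

*Proof.* Call the given nodes, or the ends of the given paths, *terminals*. We may assume $W>0$ and scale the weights so that
$$W=\frac{m}{(2f+4)\log n}.$$
Subdivide each edge into at least two edges, dividing its weight so that all weights are at most $1$. The terminals are now pairwise nonadjacent, and bundles between them correspond to bundles of the same weight in the original graph.

We maintain a partition of the edges, starting with a single part. A node is *shared* if it is incident to several parts; otherwise it is *inner* to its part. While some part has two inner terminals $s,t$ and an $(s,t)$-split, replace it by the two sides of the split. Every part always has an inner terminal, so the process stops with $p\le n$ parts.

Let $\beta$ count the pairs formed by a part and a shared node incident to it. A split increases $\beta$ by at most $2f+2\min\{w(P_1),w(P_2)\}$. Bound this minimum by the weight of the side that is eventually divided into fewer parts. An edge lies on that side at most $\log p$ times. Therefore
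$$\beta\le2fp+2W\log n. \tag{3}$$

Suppose that $p\ge2$. Take a $(2f+1)$-bundle from an inner terminal of one part to an inner terminal of another. Each of its paths has an internal shared node incident to the first part. Thus $\beta\ge(2f+1)p$, and (3) gives
$$p\le2W\log n,\qquad \beta\le(4f+2)W\log n.$$
There are at most $\beta/2$ shared nodes, and
$$p+\beta/2\le(2f+3)W\log n<m.$$

In case 1, more than $p$ terminals are inner, so two are inner to the same part. In case 2, one of the subdivided paths has no shared node, so its ends are inner to the same part. Both conclusions also hold if $p=1$.

This part has no split for the two terminals. Since $W\le n/4$, Lemma 3 gives a bundle of weight at most $4(f+1)\log n\le\gamma W/m$. ∎

**Theorem 1.** Let $f\ge0$ and $L=(f+1)^2\log^3n$. In a $(2f+1)$-connected graph with at most $n$ nodes, each of the following can be found in deterministic polynomial time.

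1. An ordering $v_1,v_2,\ldots$ of the nodes and, for each $j>2f+1$, a $(2f+1)$-fan from $v_j$ to $\{v_1,\ldots,v_{j-1}\}$, with loads $O((f+1)\log n)$.
2. An ordering $u_1,u_2,\ldots$ of the nodes and, for each $j\ge2$, an $(f+1)$-bundle from $u_j$ to an earlier node, with loads $O(L)$.
3. An $(f+1)$-bundle between the ends of every edge, with loads $O(\Delta L)$. The same holds for all paths of length two, with loads $O(\Delta^2L)$.

*Proof.* We add fans or bundles one at a time. An edge of current load $\ell$ has weight $2^\ell$, and we always take a lightest candidate, which is found by minimum-cost flow computations.

For 1, start with $T=\mathcal V$. Choose a fan from some $t\in T$ to $T\setminus\{t\}$, set $v_{|T|}=t$, and delete $t$ from $T$. Stop when $|T|=2f+1$, and list the remaining nodes first. For 2, choose a bundle between two nodes of $T$, call one of them $u_{|T|}$, and delete it, until one node is left.

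For 3, greedy coloring divides the edges into $O(\Delta)$ node-disjoint families and the paths of length two into $O(\Delta^2)$ such families. Treat each family separately, starting from zero loads. At each step, choose a bundle for one of its remaining members.

Let $m$ be the number of remaining nodes or members. The paths of a fan or a bundle are edge-disjoint. By Lemmas 2 and 4, a step therefore multiplies the total weight by at most $1+\theta/m$, where $\theta=8(2f+1)$ in case 1 and $\theta=\gamma$ otherwise. The values of $m$ are distinct, so every final load $\ell$ satisfies
$$2^\ell\le|\mathcal E|\exp\big(\theta(1+\ln n)\big).$$
Hence $\ell=O(\theta\log n)$. In case 3, we add the loads of the families. ∎

## IV. Protocol 1

### A. Public reading and alarms

We first develop two procedures used by both protocols. In all of them, the regular nodes compute the same paths and the same schedule.

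A *record* of a node is a packet determined by its past broadcasts. All its neighbors know the record, even if the node is malicious. To *relay* a record along a path, the first internal node broadcasts it, and each further internal node repeats what its predecessor sent. Every such transmission has its own time step. The *delivered* value is the last of these broadcasts, or the record itself if the path is a single edge.

**Lemma 5** (*Reading*). Let $\mathcal G$ be $(2F+1)$-connected. If the regular nodes agree on which record of which node they want, they can all learn it within $O(|\mathcal E|F\log n)$ steps. Node $i$ transmits $O(d_iF\log n)$ packets.

*Proof.* Let $u$ be the node, and use Theorem 1, part 1, with $f=F$. For each of $v_1,\ldots,v_{2F+1}$ that is neither $u$ nor a neighbor of $u$, relay the record along a $(2F+1)$-bundle. At least $F+1$ paths have only regular internal nodes, so the majority is correct. This costs each node at most $2F+1$ packets.

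Then, for $j=2F+2,\ldots,n$, the ends of the fan of $v_j$ broadcast their values, and these are relayed to $v_j$. If $v_j$ is regular, at least $F+1$ of the paths consist of regular nodes. By induction, the majority is again correct. The costs follow from the bound on the loads. ∎

A node is *exposed* when all regular nodes have correctly concluded that it is malicious. We will repeatedly use the following *bisection*. Suppose that a property holds for the first of $O(n)$ records and fails for the last. With $O(\log n)$ reads, we find consecutive records such that it holds for one and fails for the next. If regular nodes always preserve the property, the author of the latter record is exposed. In particular, a wrong delivered value exposes an internal node of its path.

A node that notices an error holds a *complaint*, which is a packet describing where the error occurred. Reading the complaints of all nodes would be too costly. The next lemma avoids this.

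**Lemma 6** (*Alarm*). Let $\mathcal G$ be $(2F+1)$-connected, and let $f\le F$. Let $X$ be a set known to all regular nodes such that $\mathcal G-X$ is $(2f+1)$-connected and contains at most $f$ malicious nodes. With $O(F+\log n)$ reads, $O(n)$ further steps, and two further transmissions each, the regular nodes agree on one of these outcomes:

(i) No regular node outside $X$ has a complaint.

(ii) A node outside $X$ is exposed.

(iii) They know a node $v\notin X$ and a complaint, which $v$ holds if it is regular.

*Proof.* Apart from the reads, all communication takes place in $\mathcal G-X$. Number the next $n$ steps from $0$ to $n-1$. At step $0$, every node with a complaint broadcasts it. A node that has been silent so far and hears a neighbor broadcasts that neighbor's index at the next step. Let $\tau_v$ be the first step at which $v$ broadcasts, or $\infty$ if there is none. Its *alarm record* consists of $\tau_v$ and that packet.

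The regular nodes outside $X$ induce a connected graph. Thus, if one has a complaint, all of them have finite $\tau_v$. Read the alarm records of $f+1$ fixed nodes outside $X$. If all the times are infinite, we have outcome (i). Otherwise, we know a node $u_0$ with $\tau_{u_0}<\infty$.

Fix a spanning tree of $\mathcal G-X$ with root $r$. From the leaves upward, each node $v$ broadcasts $\mu_v$, the lexicographic minimum of $(\tau_v,v)$ and the pairs sent by its children. A pair sent by $v$ that names no node in the subtree of $v$ is interpreted as $(\infty,v)$. The *chain* of a node $u$ is the sequence of records
$$(\tau_u,u),\ \mu_u,\ \mu_{\mathrm{parent}(u)},\ \ldots,\ \mu_r .$$
Read $\mu_r=(\tau,v)$ and then the alarm record of $v$. There are three cases.

*Case 1: $\tau_v\ne\tau$.* A regular node on the chain of $v$ sends $(\tau,v)$ only if the preceding record equals $(\tau,v)$. Bisection with the property "differs from $(\tau,v)$" gives outcome (ii).

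*Case 2: $\tau_v=\tau=0$.* This is outcome (iii).

*Case 3: $\tau_v=\tau>0$.* If $\tau=\infty$, let $u=u_0$. Otherwise, let $u$ be the node named by $v$, and read its alarm record. Node $v$ is then exposed unless $u$ is its neighbor in $\mathcal G-X$ and $\tau_u<\tau$. In the remaining situations, we know a node $u\notin X$ with $\tau_u<\tau$. Bisection on its chain with the property "the first entry is less than $\tau$" gives outcome (ii). ∎

### B. The protocol and its analysis

The *summary* of a multiset of numbers consists of its sum, its $F$ largest elements, and its $F$ smallest elements; if there are fewer than $F$, all are listed. Two summaries are combined by the operation $\oplus$, which adds the sums and keeps the extreme entries of the lists. This yields the summary of the disjoint union. The summary of all initial values determines their trimmed mean.

Protocol 1 proceeds in *attempts*. Let $X$ be the set of exposed nodes, initially empty, and let $f=F-|X|$. By Lemma 1, $\mathcal G-X$ is $(2f+1)$-connected. An attempt has four steps.

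1. *(Routing)* Compute the ordering $u_1,u_2,\ldots$ and the $(f+1)$-bundles of Theorem 1, part 2, in $\mathcal G-X$. The current summary $y_v$ of each $v\notin X$ is set to the summary of $\{\hat x_v(0)\}$.

2. *(Merging)* For $j=n-|X|,\ldots,2$, let the bundle of $s=u_j$ end at $t$. Relay $y_s$ along its paths, and let $\zeta_0,\ldots,\zeta_f$ be the delivered values. Node $t$ broadcasts a value $y_t'$, which becomes its current summary. If $t$ is regular, it takes $y_t'=y_t\oplus\zeta_0$.

3. *(Checking)* The predecessor of $t$ on path $\ell$ has a complaint naming $j$ if
$$y_t'\ne y_t\oplus\zeta_\ell. \tag{4}$$
Each node keeps its first complaint. Run the procedure of Lemma 6.

4. *(Decision)* In outcome (i), read the final summary of $u_1$ and the values $\hat x_v(0)$ for $v\in X$. Set the state to the resulting trimmed mean and stop. In outcome (iii), read $y_s,y_t,y_t',\zeta_0,\ldots,\zeta_f$ for the named index, and proceed as follows.
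   - If some $\zeta_\ell\ne y_s$, expose a node by bisection on path $\ell$.
   - Otherwise, if $y_t'\ne y_t\oplus y_s$, expose $t$.
   - Otherwise, expose the complaining node.

   After outcome (ii) or (iii), add the exposed node to $X$ and begin a new attempt.

A regular node keeps its initial state until it stops. We can now state our main result.

**Theorem 2.** Consider the $F$-total malicious model on a known, synchronous, undirected network with $n\ge2F+2$. A deterministic protocol for committed resilient consensus exists if and only if $\mathcal G$ is $(2F+1)$-connected. In that case, Protocol 1 has the following properties under every attack.

1. All regular nodes stop with the trimmed mean of $\hat x(0)$.
2. Regular node $i$ transmits $O(d_iF^3\log^3n)$ packets and performs polynomially many operations.
3. When the protocol is run on the subgraph of Lemma 1, part 3, with $\kappa=2F+1$, both the number of time steps and the total number of packets sent by regular nodes are $O(nF^4\log^3n)$.

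*Proof.* (Necessity) Suppose that $\mathcal G$ is not $(2F+1)$-connected. Then $\mathcal V$ can be partitioned into $\mathcal V_1,\mathcal V_2,\mathcal Z_1,\mathcal Z_2$, where $|\mathcal Z_1|,|\mathcal Z_2|\le F$ and the sets $\mathcal V_1,\mathcal V_2$ are nonempty with no edge between them. Consider any protocol that reaches resilient consensus.

*Claim:* If a vector $x$ equals $c$ on $\mathcal V_1\cup\mathcal Z_1$, there is an execution with $\mathcal A=\mathcal Z_1$, $\hat x(0)=x$, and $x^*=c$.

To prove this, run the protocol in a system with two copies of $\mathcal V_2$. The second copy has all initial values equal to $c$, and all other nodes start from $x$. Both copies hear $\mathcal Z_1\cup\mathcal Z_2$. The nodes of $\mathcal Z_2$ hear the first copy, and those of $\mathcal Z_1$ hear the second.

Deleting the first copy leaves a legal execution on $\mathcal G$ with $\mathcal A=\mathcal Z_2$, in which all regular initial values equal $c$. By safety, the states in $\mathcal V_1$ remain at $c$. Deleting the second copy instead leaves a legal execution with $\mathcal A=\mathcal Z_1$, $\hat x(0)=x$, and the same states in $\mathcal V_1$. This proves the claim.

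Now let $x$ be $0$ on $\mathcal V_1\cup\mathcal Z_1$ and $1$ on $\mathcal V_2\cup\mathcal Z_2$. The claim and its symmetric version give two executions with $\hat x(0)=x$ and limits $0$ and $1$. Hence the consensus is not committed.

(Sufficiency) Every node exposed in step 4 is malicious. For bisection, this was shown above. If all delivered values equal $y_s$, a regular node $t$ sends $y_t\oplus y_s$. If $t$ did send this value, (4) fails on every path, and no regular node complains about this merge. Thus each unsuccessful attempt adds a new malicious node to $X$, and there are at most $F+1$ attempts.

Consider a merge in the last attempt. With each of its paths, associate the set of internal nodes, or $\{s\}$ if the path is a single edge. These $f+1$ sets are disjoint, and $\mathcal G-X$ has at most $f$ malicious nodes. One set therefore consists of regular nodes. Its path delivers $y_s$, and the predecessor of $t$ on it is regular. This predecessor has no complaint, so
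$$y_t'=y_t\oplus y_s,$$
even if both $s$ and $t$ are malicious. By induction over the merges, the final summary of $u_1$ is that of the values $\hat x_v(0)$, $v\notin X$. All regular nodes thus obtain the trimmed mean of $\hat x(0)$. It lies in the safety interval because at most $F$ entries lie outside this interval.

By Theorem 1, merging costs node $i$ at most $O(d_iF^2\log^3n)$ packets per attempt. An attempt also uses $O(F+\log n)$ reads, which by Lemma 5 fit within the same bound. Multiplying by $F+1$ proves property 2. In the same way, the duration is $O(|\mathcal E|F^3\log^3n)$. Property 3 follows from $|\mathcal E|\le(2F+1)n$ for the sparse subgraph. ∎

For fixed $F$, a regular node thus transmits $O(\log^3n)$ packets on average, on every graph where the problem is solvable. The bound does not depend on the diameter or on an error level, and false alarms cannot raise it. The gain over collecting all values is asymptotic and concerns networks with $n$ large relative to $F$.

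The next result measures what the adversaries can still achieve through their initial values.

**Theorem 3.** In the setting of Theorem 2, consider deterministic protocols that reach resilient consensus.

1. If $\mathcal G$ is not $(2F+1)$-connected, the influence on every such protocol is $1$.
2. On any graph, the influence on every such protocol is at least $1/\lceil(n-2F)/F\rceil$.
3. If $\mathcal G$ is $(2F+1)$-connected, the influence on Protocol 1 is at most $F/(n-2F)$.

*Proof.* For 1, take the vector $x$ from the necessity proof. With $\mathcal A=\mathcal Z_1$, the limit can be $0$. Change the entries on $\mathcal Z_1$ to $1$, and apply the claim with $\mathcal V_1$ and $\mathcal V_2$ interchanged. The limit is now $1$, with the same set $\mathcal A$ and the same regular initial values.

For 2, let $\xi_j$ be the limit when all nodes follow the protocol, the first $j$ start at $1$, and the others start at $0$. Any $F$ nodes in this run may be regarded as malicious. Safety therefore gives $\xi_F=0$ and $\xi_{n-F}=1$. Moreover, $|\xi_j-\xi_{j'}|$ is at most the influence whenever $|j-j'|\le F$. Going from $F$ to $n-F$ takes $\lceil(n-2F)/F\rceil$ such steps.

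For 3, let $a=|\mathcal A|$, and let $r_1\le\cdots\le r_{n-a}$ be the regular initial values. For $F<j\le n-F$, the $j$th smallest entry of $\hat x(0)$ lies in $[r_{j-a},r_j]$. Each gap $r_{i+1}-r_i$ contributes to at most $a$ of these intervals, so their lengths add up to at most $a\le F$. Dividing by $n-2F$ gives the bound. ∎

Hence the complete absence of influence asked for in [3] is impossible for deterministic protocols. Protocol 1 attains the least possible influence when $F$ divides $n$, and is asymptotically optimal as $n/F\to\infty$.

### C. Byzantine adversaries

A *Byzantine* node may send different packets to different neighbors, so its initial value need not be well defined. Exact agreement then requires $(2F+1)$-connectivity and $n\ge3F+1$ [6], [19]. These conditions suffice for our approach.

**Theorem 4.** Suppose that at most $F$ nodes are Byzantine in a known, synchronous, undirected, $(2F+1)$-connected network with $n\ge3F+1$. There is a deterministic protocol under which all regular nodes stop with the same value. This value is the trimmed mean of a vector that agrees with $x(0)$ on $\mathcal R$. The number of packets sent by each regular node is polynomial in $\Delta$, $F$, and $\log n$.

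*Proof.* We make three changes to Protocol 1.

First, a record is now a node's own statement about what it sent or received. To read it, the node sends it to $v_1,\ldots,v_{3F+1}$. These nodes run Byzantine agreement on the received values, using a number of packets polynomial in $F$ [21], [22]. Each packet between two nodes is conveyed by majority over a $(2F+1)$-bundle. The fans then spread the result as in Lemma 5. All regular nodes obtain the same statement, and it is true if its author is regular. The value $\zeta_\ell$ is stated by the predecessor of $t$ on path $\ell$.

Second, wherever a node was exposed, we now obtain a set of at most two nodes that cannot all be regular. According to the case, this set consists of:

- the authors of the two consecutive records found by bisection;
- the node $v$ in Case 3 of Lemma 6 and the neighbor it names, or $v$ alone if it names no neighbor in $\mathcal G-X$;
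- node $t$ and its predecessor on path $0$; or
- node $t$ and the complaining node.

We add this set to $X$ and lower $f$ by one. The graph $\mathcal G-X$ remains $(2f+1)$-connected and has at most $f$ Byzantine nodes. Regular nodes in $X$ take part only in reads. There are again at most $F+1$ attempts.

Third, we add a consistency check. For each path $(a,v,b)$ in $\mathcal G-X$, node $a$ sends to $b$ all packets that it heard from $v$ at time $0$ and in the slots assigned to $v$ in step 2. It uses the bundle of Theorem 1, part 3, in $\mathcal G-X$. Node $b$ complains, naming $(a,v)$, if any of the $f+1$ received versions differs from what it heard itself.

To settle this complaint, read the accounts of these packets given by $v$, $a$, and $b$, and the versions received by $b$. If $a$ or $b$ disagrees with $v$, we have a pair as above. Otherwise, a received version that differs from the account of $a$ yields a pair by bisection. If there is no such version, $b$ is Byzantine.

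Suppose that no regular node complains. Each bundle has a path without Byzantine internal nodes. Hence, within $\mathcal G-X$, all regular neighbors of any node heard the same packets from it at time $0$ and during merging. The proof of Theorem 2 then shows that the regular neighbors of $u_1$ in $\mathcal G-X$ hold the summary of the initial values so heard. Read this summary from $u_1$ and from $f+1$ of its neighbors in $\mathcal G-X$. A disagreement yields a pair, and otherwise the summary is correct. Reading the initial values of the nodes in $X$ completes the computation.

Each node has $O(\Delta F^2\log^3n)$ slots in step 2, and the new bundles have loads $O(\Delta^2F^2\log^3n)$. All costs are therefore polynomial as claimed. ∎

## V. Protocol 2

We return to the malicious model and show that the same tools protect event-triggered protocols designed without regard to attacks.

Let $\Pi$ be a deterministic protocol on $\mathcal G$ with horizon $K$. At each time $k=1,\ldots,K$, a node decides whether and what to broadcast from its initial value and the earlier broadcasts of its neighbors. Suppose that each node transmits at most $M$ times in the attack-free run from $\hat x(0)$, where $M\ge1$ is known. A packet now holds a message of $\Pi$ or an initial value, a time stamp, and $O(\log n)$ further bits.

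Protocol 2 also proceeds in attempts, with exposed set $X$ and $f=F-|X|$. Each attempt begins by reading the initial values of the nodes in $X$. These nodes are then simulated by the set $B$ of their neighbors outside $X$, where $|B|\le F\Delta$. For $t\notin X$, let
$$I_t=\begin{cases}\mathcal N_t,&t\notin B,\\ (\mathcal N_t\setminus X)\cup(B\setminus\{t\}),&t\in B.\end{cases}$$

The *history* $H_t$ consists of $\hat x_t(0)$ and the first $M$ messages of $\Pi$ that $t$ broadcasts in the attempt, with their times. It fits in $M+1$ packets. From $\hat x_t(0)$ and the histories in $I_t$, one can compute the history that $\Pi$ prescribes for $t$, cut off after $M$ messages. For $t\in B$, this is done by simulating $t$ together with $X$, whose neighbors all lie in $X\cup B$. Correct behavior thus means that
$$H_t=\Phi_t\big(\hat x_t(0),(H_s)_{s\in I_t}\big) \tag{5}$$
for a known map $\Phi_t$. Its output at time $k\ge1$ depends only on inputs before time $k$.

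An attempt has the following steps.

1. *(Running)* Each regular node broadcasts according to (5). After each time of $\Pi$, including time $0$, slots are reserved for all ordered nonadjacent pairs $(s,t)$ in $B$. In these slots, the new entry of $H_s$, if any, is relayed along a $(2F+1)$-bundle in $\mathcal G$. A relay forwards at most $M+1$ packets per path in the attempt. Node $t$ takes the majority, counting silence as a value.

2. *(Copying)* Each $t\notin X$ broadcasts a copy $H_s^t$ of $H_s$ for every $s\in I_t$. In addition, $H_s$ is relayed to $t$ along an $(f+1)$-bundle in $\mathcal G-X$. We use Theorem 1, part 3, for adjacent pairs and arbitrary bundles for the other pairs.

3. *(Checking)* A predecessor of $t$ on such a bundle complains about $(s,t)$ if the history it delivered differs from $H_s^t$. A neighbor of $t$ complains about $t$ if (5) fails with the copies in place of the histories $H_s$. Run the procedure of Lemma 6.

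4. *(Decision)* In outcome (i), stop. In outcome (iii), read $H_t$, all $H_s$ and $H_s^t$ with $s\in I_t$, and the histories delivered on the named bundle, if any. If a copy is wrong or (5) fails, expose $t$. Otherwise, if a delivered history is wrong, use bisection on its path. Otherwise, expose the complaining node. After outcome (ii) or (iii), update $X$ and begin a new attempt.

**Theorem 5.** Consider the $F$-total malicious model on a known, synchronous, undirected, $(2F+1)$-connected network, and let $\Pi$ and $M$ be as above. Protocol 2 stops under every attack. Each regular node then knows all that it would have sent and received in the attack-free run of $\Pi$ from $\hat x(0)$. It transmits
$$O(M\Delta^2F^3\log^3n)$$
packets, independently of the horizon $K$.

*Proof.* In step 1, at least $F+1$ paths of each bundle have only regular internal nodes. They carry exactly the entries of $H_s$, of which there are at most $M+1$. Thus each regular node $t$ learns the histories in $I_t$ correctly and in time. It satisfies (5) and broadcasts correct copies. If the copies, (5), and the delivered histories are all correct, no regular node makes the complaint in question. Hence only malicious nodes are exposed, and there are at most $F+1$ attempts.

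In the last attempt, no regular node has a complaint. As in the proof of Theorem 2, each bundle in step 2 has a path that delivers $H_s$ through a regular predecessor of $t$. Therefore all copies are correct. Every node has a regular neighbor, so (5) holds for all $t\notin X$, including the malicious ones. By induction on time, the histories and the simulated nodes coincide with the attack-free run. The cutoff removes nothing, by the assumption on $M$.

In one attempt, the pairs in $B$ and the copies cost each node $O(MF^2\Delta^2)$ packets. The bundles for the edges cost it $O(M\Delta^2F^2\log^3n)$. Steps 3 and 4 use $O(M(F\Delta+\log n))$ reads, each costing $O(\Delta F\log n)$. Summing over the attempts gives the bound. ∎

Consequently, an error bound proved without attacks for a deterministic discrete-time event-triggered scheme holds unchanged for the emulated run over the chosen horizon. No exponential factor such as the one in [3] appears. The price is delay: each time of $\Pi$ may take many steps, and the nodes can rely on the run only after Protocol 2 stops.

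**Remark 1.** The emulated run uses the initial values announced by the malicious nodes. To keep these in the safety interval, one can first run Protocol 1 with lists of length $F+1$ in the summaries. This reveals the $(F+1)$st smallest and largest initial values, and $\Pi$ can clip all initial values to the interval between them.

## VI. Examples

We give three analytical examples that clarify the conditions above.

### A. Detection versus voting

Let $F=1$, and take two cycles of length $\ell\ge3$ with corresponding nodes joined by edges. This graph is $3$-connected, so Theorem 2 applies. It is not $(2,2)$-robust in the sense of [2], since every node has only one neighbor in the other cycle. The MSR protocols of [3] therefore do not guarantee consensus on it.

The graph has $\ell$ gaps between consecutive rungs, each crossed by two edges. A $3$-bundle between the ends of a cycle edge has at most two paths through the gap of that edge. Its third path crosses every other gap. Providing $3$-bundles for all edges thus creates a load of at least $\ell-1$. By contrast, the squares of the graph provide $2$-bundles with constant loads.

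### B. Sharpness of the routing theorem

For $f\ge1$, arrange $\ell\ge3$ cliques of size $2f$ in a ring. Match half of each clique to the next clique and the other half to the previous one. Removing fewer than $2f$ nodes empties no clique and destroys at most one matching, so the graph is $2f$-connected.

An $(f+1)$-bundle between different cliques crosses every matching. Indeed, if it avoided one, all its paths would cross a single matching with only $f$ edges. Part 2 of Theorem 1 requires at least $\ell-1$ such bundles, and so does part 3. Some load is therefore at least $(\ell-1)/f$. Hence the connectivity $2f+1$ in Theorem 1 cannot be lowered.

### C. Robustness does not limit the influence

Delete one edge from the complete graph on $2F+2$ nodes. In a set of at most $F$ nodes, every node has at least $F+1$ neighbors outside. For two disjoint sets of size $F+1$, at least $2F\ge F+1$ of their nodes have $F+1$ neighbors outside their own set. The graph is therefore $(F+1,F+1)$-robust, and the protocols of [3] apply.

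However, its connectivity is $2F$. By Theorem 3, the influence on every deterministic resilient consensus protocol for this graph is $1$.

## VII. Conclusion

We have shown that on known, synchronous, undirected networks, consensus on a value fixed at the initial time needs only $O(F^3\log^3n)$ packets per link under the weakest possible connectivity. The adversaries retain only the choice of their initial values, and the resulting influence is optimal up to rounding. On graphs of bounded degree and for fixed $F$, the same approach protects deterministic finite-horizon event-triggered protocols with polylogarithmic overhead in transmissions.

It remains open whether comparable bounds hold when the topology is unknown, the links are directed, or the communication is asynchronous. It would also be of interest to bound the transmissions of every node independently of its degree.

## References

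[1] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, 1986.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] Y. Wang and H. Ishii, "Resilient consensus through event-based communication," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020; arXiv:1811.00691.

[4] H. Matsume, Y. Wang, and H. Ishii, "Resilient self/event-triggered consensus based on ternary control," arXiv:2012.13158.

[5] L. Yuan and H. Ishii, "Event-triggered approximate Byzantine consensus with multi-hop communication," arXiv:2204.08883.

[6] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

[7] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation via linear iterative strategies in the presence of malicious agents," *IEEE Trans. Autom. Control*, vol. 56, 2011.

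[8] S. M. Dibaji, M. Safi, and H. Ishii, "Resilient distributed averaging," in *Proc. American Control Conf.*, 2019.

[9] L. Yuan and H. Ishii, "Resilient average consensus with adversaries via distributed detection and recovery," arXiv:2405.18752.

[10] Y. Zhao, H. Yu, and B. Chen, "Near-optimal communication-time tradeoff in fault-tolerant computation of aggregate functions," in *Proc. PODC*, 2014.

[11] M. S. Khan, S. S. Naqvi, and N. H. Vaidya, "Exact Byzantine consensus on undirected graphs under local broadcast model," in *Proc. PODC*, 2019.

[12] M. Parter and E. Yogev, "Low congestion cycle covers and their applications," in *Proc. SODA*, 2019.

[13] Y. Hitron and M. Parter, "General CONGEST compilers against adversarial edges," in *Proc. DISC*, 2021.

[14] J. Chuzhoy and S. Khanna, "Algorithms for single-source vertex connectivity," in *Proc. FOCS*, 2008.

[15] C. Chekuri and N. Korula, "A graph reduction step preserving element-connectivity and applications," arXiv:0902.2795.

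[16] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.

[17] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, 1997.

[18] M. Hirt, U. Maurer, and B. Przydatek, "Efficient secure multi-party computation," in *Proc. ASIACRYPT*, 2000.

[19] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[20] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph," *Algorithmica*, vol. 7, 1992.

[21] R. Turpin and B. A. Coan, "Extending binary Byzantine agreement to multivalued Byzantine agreement," *Inf. Process. Lett.*, vol. 18, 1984.

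[22] P. Berman, J. A. Garay, and K. J. Perry, "Towards optimal distributed consensus," in *Proc. FOCS*, 1989.
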